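# Empirical risk minimization is optimal, up to an additive (log M)/n, for aggregation over any convex subset of the ℓ₁ ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $M$ functions and a closed convex subset $\Lambda$ of the unit ball of $\ell_1^M$, the $\Lambda$-aggregation problem is to predict almost as well as their best linear combination with weights in $\Lambda$. We study it in bounded regression with the squared risk, in the worst case over dictionaries and distributions. Let $d(\gamma)$ be the largest $k$ such that some $k\times M$ matrix with entries in $[-1,1]$ maps $\Lambda$ onto a set containing a translate of $[0,\gamma]^k$, and put $\psi_n(\Lambda)=\sup_\gamma\min(\gamma^2,d(\gamma)/n)$. No procedure has a rate better than $\psi_n(\Lambda)$, even when the model is well specified and the design distribution is known. We prove that empirical risk minimization satisfies an exact oracle inequality with residual term $\psi_n(\Lambda)+\log(2M)/n$, up to an absolute constant. At confidence levels $1-e^{-x}$ with $\log(2M)\le x\le n$, it is optimal for every such $\Lambda$ with no additive loss. When the dictionary is bounded in another norm, the worst ratio between the excess risk of empirical risk minimization and the minimax risk plus $1/n$ is of the order of the type 2 constant of that norm.

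## 1. Introduction and main results

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with values in $\mathcal X\times\mathbb R$. The risk of a function $f$ is $R(f)=\mathbb E(Y-f(X))^2$, the expectation being conditional on the data when $f$ depends on them. A dictionary is a family $F=(f_1,\dots,f_M)$ of measurable functions on $\mathcal X$, and we write $f_\lambda=\sum_j\lambda_jf_j$. We work in the bounded model
$$|Y|\le b\quad\text{and}\quad\max_j|f_j(X)|\le b\quad\text{a.s.}\tag{1.1}$$

In the aggregation problem of Juditsky and Nemirovski [8, 15], one fixes a nonempty closed convex set of weights $\Lambda\subset B_1^M=\{\lambda:\|\lambda\|_1\le1\}$ and looks for a procedure $\bar f$ with a small excess risk
$$\mathcal E(\bar f)=R(\bar f)-\min_{\lambda\in\Lambda}R(f_\lambda).$$
The procedure may return any function. The obvious candidate is empirical risk minimization (ERM):
$$\hat f_\Lambda=f_{\hat\lambda},\qquad\hat\lambda\in\operatorname*{argmin}_{\lambda\in\Lambda}\frac1n\sum_{i=1}^n\bigl(Y_i-f_\lambda(X_i)\bigr)^2.$$
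Ties are broken by any measurable rule depending on the dictionary and the data.

When $\Lambda$ is the simplex, Tsybakov [21] showed that the best rate valid for all dictionaries is $\psi^{(C)}_n(M)=M/n$ for $M\le\sqrt n$ and $\psi^{(C)}_n(M)=\sqrt{\log(eM/\sqrt n)/n}$ for $M>\sqrt n$. Lecué [9] proved that ERM achieves it (see also [2]). His proof samples vertices by Maurey's method, and so relies on the shape of the simplex. For a general convex $\Lambda$, the last remark of [9] gives the rate $M/n$. Optimal rates have been computed for other particular sets, such as sparse vectors and $\ell_q$ balls [17, 18, 24].

This leaves two questions: what is the optimal rate for an arbitrary convex $\Lambda$, and does ERM achieve it? Convexity alone does not settle the second one. Least squares over a convex model can miss the minimax rate by a power of $n$ [3, 4], and misspecification can change the rate itself [17]. We show that in aggregation each of these effects costs at most an absolute factor and an additive term $\log(2M)/n$, which is the rate of model selection aggregation.

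For $\gamma>0$, let the *cube dimension* $d(\gamma)$ of $\Lambda$ be the largest $k\ge0$ for which there is a $k\times M$ matrix $U$ with rows in $[-1,1]^M$ such that $U\Lambda$ contains a translate of $[0,\gamma]^k$. This is the fat-shattering dimension of $\Lambda$, viewed as a class of linear functions on $[-1,1]^M$. It is non-increasing in $\gamma$ and at most $M$. Define
$$\psi_n(\Lambda)=\sup_{\gamma>0}\ \min\Bigl(\gamma^2,\frac{d(\gamma)}n\Bigr).\tag{1.2}$$

**Theorem A.** *There is an absolute constant $c_0$ such that the following holds for all $n,M\ge1$, $b>0$ and every nonempty closed convex $\Lambda\subset B_1^M$.*

*(i) For every dictionary and every $(X,Y)$ satisfying (1.1), and every $x>0$, with probability at least $1-4e^{-x}$,*
$$\mathcal E(\hat f_\Lambda)\le c_0b^2\max\Bigl[\psi_n(\Lambda),\ \sqrt{\psi_n(\Lambda)\frac{\log(2M)}n},\ \frac xn\Bigr].$$
*Moreover, $\mathbb E\,\mathcal E(\hat f_\Lambda)\le c_0b^2\bigl(\psi_n(\Lambda)+\log(2M)/n\bigr)$.*

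*(ii) There are a dictionary and a distribution of $X$, on a finite set, with the following property. For every procedure $\bar f$ there is a couple $(X,Y)$ satisfying (1.1), with this marginal and with $\mathbb E[Y|X]=f_\lambda(X)$ for some $\lambda\in\Lambda$, such that $\mathcal E(\bar f)\ge b^2\psi_n(\Lambda)/256$ with probability at least $1/8$.*

Thus, whenever $\psi_n(\Lambda)\ge\log(2M)/n$, the optimal rate of $\Lambda$-aggregation is $\psi_n(\Lambda)$ and ERM achieves it. In that range, a procedure gains no more than a constant factor by leaving the model, by knowing the design distribution, or by knowing that the model is correct.

For smaller sets, the middle term in (i) cannot be removed (see Section 4.2). We do not know whether ERM is then optimal in expectation among all procedures for the misspecified problem, up to an additive $1/n$. At the confidence levels customary in high-dimensional statistics, however, there is no exception.

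**Theorem B.** *There is an absolute constant $c_1$ such that the following holds. Let $\Lambda\subset B_1^M$ be nonempty, closed and convex, with $\ell_1$-diameter $D$. Let $\log(2M)\le x\le n$ and put*
$$\psi_n(\Lambda,x)=\max\Bigl[\psi_n(\Lambda),\ \min\Bigl(\frac xn,\ D\sqrt{\frac xn}\Bigr)\Bigr].$$
*Under (1.1), $\mathcal E(\hat f_\Lambda)\le c_1b^2\psi_n(\Lambda,x)$ with probability at least $1-4e^{-x}$. Conversely, there is a dictionary such that, for every procedure $\bar f$, some $(X,Y)$ satisfying (1.1) gives $\mathcal E(\bar f)\ge b^2\psi_n(\Lambda,x)/256$ with probability at least $e^{-x}/8$.*

Our last result identifies how these statements depend on the norm in (1.1). Let $B$ be the unit ball of a norm $\|\cdot\|$ on $\mathbb R^M$, and let $B^\circ$ be its polar. Replace (1.1) by the conditions $|Y|\le1$ and $F(X)\in B$ a.s., and let $\Lambda\subset B^\circ$. We compare two quantities:

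- $\mathsf E_n(\Lambda)$ is the supremum of $\mathbb E\,\mathcal E(\hat f_\Lambda)$ over all such dictionaries and distributions.
- $\mathsf W_n(\Lambda)$ is the supremum, over dictionaries and distributions of $X$, of the minimax value of $\mathbb E\,\mathcal E(\bar f)$ when this distribution is known and $\mathbb E[Y|X]=f_\lambda(X)$ for some $\lambda\in\Lambda$.

Clearly $\mathsf W_n(\Lambda)\le\mathsf E_n(\Lambda)$. The type 2 constant $\tau$ of the norm is the least number such that $\mathbb E\|\sum_ig_iz_i\|\le\tau(\sum_i\|z_i\|^2)^{1/2}$ for all finite families $(z_i)$, where the $g_i$ are independent standard Gaussian variables. One always has $\tau\ge\sqrt{2/\pi}$.

**Theorem C.** *There is an absolute constant $c_2$ such that, for every norm on $\mathbb R^M$,*
$$\frac\tau{25}\le\sup_{n,\Lambda}\ \frac{\mathsf E_n(\Lambda)}{\mathsf W_n(\Lambda)+1/n}\le c_2\tau,$$
*where the supremum is over $n\ge1$ and all nonempty closed convex $\Lambda\subset B^\circ$.*

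For the Euclidean norm, $\tau\le1$. So for covariates in the Euclidean unit ball, and in the worst case over their distribution, least squares is minimax optimal over every closed convex subset of the unit ball, up to an absolute factor and an additive $1/n$. For $\ell_p$ norms with fixed $p<\infty$, the ratio in Theorem C stays bounded as $M\to\infty$ exactly when $p\ge2$.

The closest general results bound the excess risk by localized or offset Rademacher averages [1, 11]. These averages are controlled by an integral over all small scales, either of the entropy or of the fat-shattering dimension (Mendelson and Vershynin [14], Rudelson and Vershynin [20]). Lower bounds on the minimax risk use a single scale [25], as do the lower bounds on offset averages in [7]. The lower bound in [11, Theorem 13] concerns procedures with a restricted range. The fat-shattering dimension of classes of linear functions was studied in [13].

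Our main step, Proposition 3.1, replaces the integral by a single scale, with no regularity assumption on $d(\cdot)$. Its proof compresses an arbitrary design, by a Gaussian projection, to one with about $d(\gamma)$ points. This preserves the Gaussian width, as in Milman's approach to Dvoretzky's theorem (see [23]), and in such a low dimension one chaining step is enough. The compressed dictionary is no longer bounded, but Grothendieck's theorem dominates it by a bounded one.

To illustrate Theorem A, let $N(\varepsilon)$ be the largest $\varepsilon$-covering number of $\Lambda$ in $L_2(\nu)$, over probability measures $\nu$ on $[-1,1]^M$. Consider a $k$-dimensional cube of side $4\varepsilon$ with the normalized Euclidean distance. Two vertices in the same $\varepsilon$-ball differ in at most $k/4$ coordinates, so such a ball contains at most $2^ke^{-k/8}$ vertices. Hence $d(4\varepsilon)\le8\log N(\varepsilon)$, and
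$$\psi_n(\Lambda)\le\max\bigl(16\varepsilon^2,\ 8n^{-1}\log N(\varepsilon)\bigr)\qquad\text{for all }\varepsilon>0.$$
Up to $\log(2M)/n$, ERM therefore attains the rate $\varepsilon^2$ given by the equation $\log N(\varepsilon)=n\varepsilon^2$, whatever the entropy at smaller scales. For the simplex, Maurey's bound $N(m^{-1/2})\le\binom{M+m-1}m$ and the bound $d(\gamma)\le M$ recover the theorem of [9].

## 2. Preliminaries on cubes and entropy of convex sets

From now on, $B$ is the unit ball of any norm on $\mathbb R^M$, and $\Lambda\subset B^\circ$ is nonempty, closed and convex. We define $d(\gamma)$ and $\psi_n(\Lambda)$ as above, using matrices with rows in $B$. Theorems A and B correspond to $B=[-1,1]^M$. By homogeneity we take $b=1$.

We write $\Delta=\Lambda-\Lambda$, and $|K|_k$ for the $k$-dimensional volume, with $|K|_0=1$. For a probability measure $\nu$ on $B$, we put $\|\lambda\|_{L_1(\nu)}=\int|\langle z,\lambda\rangle|\,d\nu(z)$. The letter $c$ denotes absolute constants that may change from line to line.

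Recall that $\mathcal V\subset\{0,1\}^m$ shatters a set $\sigma$ of coordinates if its restriction to $\sigma$ is all of $\{0,1\}^\sigma$. We use the following known facts.

- **(F1)** If $\mathcal V$ shatters no set of size larger than $v$, then at most $v|\mathcal V|$ unordered pairs of elements of $\mathcal V$ are at Hamming distance one [6].
- **(F2)** $\mathcal V$ shatters at least $|\mathcal V|$ sets, the empty set included [16].
- **(F3)** For a compact convex $K\subset\mathbb R^k$, $|K-K|_k\le4^k|K|_k$ [19].
- **(F4)** A closed convex set $K\subset\mathbb R^k$ that meets all $2^k$ closed orthants with vertex $y$ contains $y$. Otherwise some $u$ satisfies $\langle u,v-y\rangle<0$ for all $v\in K$, and $K$ misses the orthant given by the signs of $u$.
- **(F5)** For every $k\times M$ matrix $T$ there is a probability measure $\nu$ on $[-1,1]^M$ such that $\|T\lambda\|_2\le2\max_i\|Te_i\|_2\,\|\lambda\|_{L_1(\nu)}$ for all $\lambda$, where $(e_i)$ is the canonical basis. This is Grothendieck's theorem combined with Pietsch's domination theorem [5, Chapters 1 and 2].

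The entropy of $\Lambda$ at scale $\gamma$ can exceed $d(\gamma)$ by a logarithmic factor, as it does for a segment. The next proposition shows that this factor disappears on a section of small codimension. Counting lattice cells to find cubes in coordinate projections is an idea from [20]. A related comparison between $L_1$ distances and volumes of projections appears in [12].

**Proposition 2.1.** *For every $\gamma>0$ there is a $j\times M$ matrix $U$, with $0\le j\le2d(\gamma)$, such that $\Delta'=\Delta\cap\ker U$ has the following property. For every probability measure $\nu$ on $B$, every $32\gamma$-separated subset of $\Delta'$ in $L_1(\nu)$ has at most $4\cdot64^j$ elements.*

*Proof.* Among all $j\ge0$ and all $j\times M$ matrices $U$ with rows in $B$, choose one that maximizes
$$|U\Lambda|_j/(2\gamma)^j.$$
This ratio vanishes for $j>M$ and is continuous in $U$, so a maximizer exists. The value for $j=0$ is $1$, hence $|U\Lambda|_j>0$. If $j=0$, we set $\ker U=\mathbb R^M$.

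*Step 1: $j\le2d(\gamma)$.* Assume $j\ge1$. Let $K=U\Lambda$, and let $P_i$ be the map deleting coordinate $i$. Comparing $U$ with the matrix obtained by deleting row $i$ gives
$$|P_iK|_{j-1}\le|K|_j/(2\gamma).$$

Let $\xi$ be uniform on $[0,\gamma)^j$ and put $V=K\cap(\xi+\gamma\mathbb Z^j)$, so that $\mathbb E|V|=|K|_j/\gamma^j>0$. Let $L_i$ be the number of lines in direction $i$ that meet $V$. Then
$$\mathbb EL_i\le|P_iK|_{j-1}/\gamma^{j-1}\le\mathbb E|V|/2.$$
By convexity, the points of $V$ on each such line are consecutive. The number of adjacent pairs in $V$ is therefore $\sum_i(|V|-L_i)$, and its expectation is at least $(j/2)\mathbb E|V|$. Fix $\xi$ for which $V$ is nonempty and has at least $(j/2)|V|$ adjacent pairs.

Encode $v\in V$ by the bits $\mathbf 1\{v_i>\xi_i+s\gamma\}$, indexed by the pairs $(i,s)$ with $s$ in a sufficiently large finite range of integers. This encoding is injective and sends adjacent points to words at Hamming distance one. By (F1), some set of $k\ge j/2$ pairs $(i,s_i)$ is shattered. Their first entries are distinct, since two thresholds on the same coordinate cannot be shattered.

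Put $a_i=\xi_i+s_i\gamma$. Every choice between $v_i\le a_i$ and $v_i\ge a_i+\gamma$ on these $k$ coordinates is realized by a point of $K$. By (F4), the projection of $K$ on these coordinates contains $\prod_i[a_i,a_i+\gamma]$. Hence $j/2\le k\le d(\gamma)$.

*Step 2: all images of $\Delta'$ have small volume.* We claim that, for every $l\times M$ matrix $W$ with rows in $B$,
$$|W\Delta'|_l\le8^j(16\gamma)^l.\tag{2.1}$$
Let $Q=\{(U\lambda,W\lambda):\lambda\in\Lambda\}$. By (F3) and the maximality of $U$,
$$|Q-Q|_{j+l}\le4^{j+l}(2\gamma)^l|U\Lambda|_j.$$
The convex set $Q-Q$ projects onto $U\Delta$, and its fibre over $0$ is $W\Delta'$. Its fibre over any point of $\frac12U\Delta$ therefore contains a translate of $\frac12W\Delta'$. Since $U\Delta$ contains a translate of $U\Lambda$,
$$|Q-Q|_{j+l}\ge2^{-j-l}|U\Lambda|_j\,|W\Delta'|_l.$$
The last two inequalities give (2.1).

*Step 3: random hyperplanes.* Let $\lambda_1,\dots,\lambda_N\in\Delta'$ be $32\gamma$-separated in $L_1(\nu)$, with $N\ge2$. Put $\rho=\log N/(32\gamma)$, and choose an integer $m$ so large that $L=m/(2\rho)\ge2$. Note that $|\langle z,\lambda\rangle|\le2\le L$ for $z\in B$ and $\lambda\in\Delta$.

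Draw independently $z_1,\dots,z_m$ from $\nu$ and $s_1,\dots,s_m$ uniformly from $[-L,L]$. Attach to $\lambda_p$ the word $(\mathbf 1\{\langle z_i,\lambda_p\rangle>s_i\})_{i\le m}$, and let $\mathcal V$ be the set of words obtained. Two distinct points $\lambda_p,\lambda_q$ receive the same word with probability
$$\Bigl(1-\frac{\|\lambda_p-\lambda_q\|_{L_1(\nu)}}{2L}\Bigr)^m\le e^{-32\gamma\rho}=\frac1N.$$
Let $C$ be the number of ordered pairs $(p,q)$ with the same word, including those with $p=q$. Then $\mathbb EC\le2N$. The Cauchy–Schwarz inequality gives $|\mathcal V|\ge N^2/C$, so $\mathbb E|\mathcal V|\ge N/2$ by Jensen's inequality.

On the other hand, suppose that $\mathcal V$ shatters $\sigma$. By (F4), $(s_i)_{i\in\sigma}\in W_\sigma\Delta'$, where $W_\sigma$ has rows $(z_i)_{i\in\sigma}$. By (2.1), this event has probability at most $8^j(8\gamma/L)^{|\sigma|}$. So (F2) yields
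$$\frac N2\le\mathbb E|\mathcal V|\le8^j\Bigl(1+\frac{8\gamma}L\Bigr)^m\le8^je^{16\gamma\rho}=8^j\sqrt N,$$
that is, $N\le4\cdot64^j$. ∎

## 3. Proof of Theorem A

### 3.1. The localized Gaussian width

Fix $z_1,\dots,z_n\in B$ and put
$$|\lambda|_n^2=\frac1n\sum_{i=1}^n\langle z_i,\lambda\rangle^2,\qquad G=\frac1{\sqrt n}\sum_{i=1}^ng_iz_i,\qquad w(A)=\mathbb E\sup_{\lambda\in A}\langle G,\lambda\rangle.$$

**Proposition 3.1.** *Let $\gamma>0$, $r\ge0$, $d=d(\gamma)$ and $A=\{\lambda\in\Delta:|\lambda|_n\le r\}$. Then*
$$w(A)\le c\bigl(r\sqrt d+\gamma\,\Gamma\bigr),$$
*where one may take $\Gamma=\sqrt{d+\log(2M)}$ if $B=[-1,1]^M$, and $\Gamma=\tau\sqrt{d+1}$ for any $B$.*

*Proof.* If $d=0$, then $\Delta\subset\gamma B^\circ$ and $w(A)\le\gamma\,\mathbb E\|G\|$. Here $\mathbb E\|G\|\le\tau$ in general and $\mathbb E\|G\|\le\sqrt{2\log(2M)}$ for the cube, which proves the claim.

Assume $d\ge1$. Take $U$ and $j\le2d$ from Proposition 2.1, and put $A'=A\cap\ker U$.

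*Step 1: reduction to the section.* The set $UA$ is symmetric, convex and compact, and has dimension at most $j$. By the usual volume argument, it is covered by at most $5^j$ sets $U\lambda_p+\frac12UA$ with $\lambda_p\in A$. Every $\lambda\in A$ can thus be written as $\lambda=\lambda_p+\frac12a+h$, with $a\in A$ and $Uh=0$. Then $h\in\frac52A'$, and
$$w(A)\le r\sqrt{2j\log5}+\tfrac12w(A)+\tfrac52w(A').$$
Consequently,
$$w(A)\le6r\sqrt d+5w(A').\tag{3.1}$$

*Step 2: compression of the design.* Let $k=80d$, and let $G_1,\dots,G_k$ be independent copies of $G$. Let $T$ be the $k\times M$ matrix with rows $G_a/\sqrt k$. If $\epsilon$ is an independent uniform vector of $\{-1,1\}^k$, then $T^\top\epsilon$ has the law of $G$. Therefore
$$w(A')=\mathbb E\sup_{\lambda\in A'}\langle\epsilon,T\lambda\rangle.\tag{3.2}$$

We also need Chevet's inequality, in the form
$$\mathbb E\sup_{\lambda\in A'}\|T\lambda\|_2\le r+w(A')/\sqrt k.\tag{3.3}$$
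To check it, note that for $s,s'\in\mathbb R^n$ of Euclidean norm at most $r$ and unit vectors $u,u'\in\mathbb R^k$,
$$\|s\otimes u-s'\otimes u'\|_2^2=\|s-s'\|_2^2+\langle s,s'\rangle\|u-u'\|_2^2\le\|s-s'\|_2^2+r^2\|u-u'\|_2^2.$$
Then apply the Sudakov–Fernique inequality with $s=n^{-1/2}(\langle z_i,\lambda\rangle)_{i\le n}$, $\lambda\in A'$.

*Step 3: domination by a bounded design.* For every realization of $T$ there is a probability measure $\nu$ on $B$ such that
$$\|T\lambda\|_1\le t\,\|\lambda\|_{L_1(\nu)}\quad\text{for all }\lambda,\tag{3.4}$$
where $t$ is a function of $T$ with $\mathbb Et\le c\,\Gamma$.

For a general $B$, put $t=k^{-1/2}\sum_a\|G_a\|$, and let $\nu$ give mass proportional to $\|G_a\|$ to the point $G_a/\|G_a\|$ (any $\nu$ will do if $T=0$). Then (3.4) is an equality, and $\mathbb Et\le\tau\sqrt k$.

For the cube, (F5) and the inequality $\|T\lambda\|_1\le\sqrt k\|T\lambda\|_2$ give (3.4) with $t=2\max_i\|\sqrt k\,Te_i\|_2$. Each vector $\sqrt k\,Te_i$ has independent centred Gaussian entries of variance at most one. Gaussian concentration then yields $\mathbb Et\le2(\sqrt k+\sqrt{2\log M})$.

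*Step 4: one chaining step.* Fix $T$, and let $\mathcal N$ be a maximal $32\gamma$-separated subset of $A'$ in $L_1(\nu)$. Proposition 2.1 holds for every $\nu$, so $\log|\mathcal N|\le\log4+2d\log64\le10d$. Approximate each $\lambda\in A'$ by a point of $\mathcal N$, and bound the error by (3.4). This gives
$$\mathbb E_\epsilon\sup_{\lambda\in A'}\langle\epsilon,T\lambda\rangle\le\sqrt{20d}\,\sup_{\lambda\in A'}\|T\lambda\|_2+32\gamma t.$$
Take the expectation over $T$ and use (3.2), (3.3) and $k=80d$:
$$w(A')\le r\sqrt{20d}+\tfrac12w(A')+32\gamma\,\mathbb Et.$$
Hence $w(A')\le c(r\sqrt d+\gamma\Gamma)$, and (3.1) completes the proof. ∎

### 3.2. The upper bound

We use the following theorem of Bartlett and Mendelson [1], in the form given in [9, Section 2]. Here $P$ is the distribution of $(X,Y)$ and $P_n$ is the empirical measure.

**Theorem 3.2 ([1]).** *Let $\mathcal G$ be a pointwise separable class of functions bounded by $\beta$, with $Pg^2\le\beta Pg$ for all $g\in\mathcal G$. Let $\mu^*>0$ satisfy*
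$$\mathbb E\sup\bigl\{|(P-P_n)(\alpha g)|:\ g\in\mathcal G,\ 0\le\alpha\le1,\ \alpha Pg\le\mu^*\bigr\}\le\mu^*/8.\tag{3.5}$$
*Then, for every $x>0$, with probability at least $1-4e^{-x}$, every $g\in\mathcal G$ satisfies $|Pg-P_ng|\le\frac12\max(Pg,\mu^*,c\beta x/n)$.*

Let $\lambda^*$ minimize $R(f_\lambda)$ over $\Lambda$, and let $\mathcal G$ consist of the excess losses
$$\mathcal L_\lambda(X,Y)=(Y-f_\lambda(X))^2-(Y-f_{\lambda^*}(X))^2,\qquad\lambda\in\Lambda.$$
This class is pointwise separable, since $\mathcal L_\lambda$ is continuous in $\lambda$. Convexity gives $P\mathcal L_\lambda\ge Pf_{\lambda-\lambda^*}^2$. Moreover, $|\mathcal L_\lambda|\le4|f_{\lambda-\lambda^*}|$. So we may take $\beta=16$.

Fix $\gamma>0$. With $d$ and $\Gamma$ as in Proposition 3.1, put
$$\kappa=\frac dn+\frac{\gamma\Gamma}{\sqrt n}.$$
For $\mu>0$, let $\Delta_\mu=\{\lambda\in\Delta:Pf_\lambda^2\le\mu\}$, and define
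$$\phi(\mu)=\mathbb E\sup_{\lambda\in\Delta_\mu}\frac1n\sum_{i=1}^n\epsilon_if_\lambda(X_i),\qquad\hat r^2=\sup_{\lambda\in\Delta_\mu}P_nf_\lambda^2,$$
where the $\epsilon_i$ are independent random signs. Since $|f_\lambda|\le2$ for $\lambda\in\Delta$, symmetrization and contraction [10] give $\mathbb E\hat r^2\le\mu+8\phi(\mu)$.

A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. Applying Proposition 3.1 conditionally on the sample, with $z_i=F(X_i)$ and $r=\hat r$, we obtain
$$\phi(\mu)\le c\sqrt{\kappa\,(\mu+8\phi(\mu))}+c\kappa.$$
Solving for $\phi(\mu)$ gives $\phi(\mu)\le c(\sqrt{\kappa\mu}+\kappa)$.

If $P\mathcal L_\lambda\le\mu$, then $\lambda-\lambda^*$ belongs to the symmetric set $\Delta_\mu$. A second use of symmetrization and contraction therefore shows that
$$\mathbb E\sup_{\lambda:\,P\mathcal L_\lambda\le\mu}|(P-P_n)\mathcal L_\lambda|\le c\bigl(\sqrt{\kappa\mu}+\kappa\bigr).$$

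Every pair $(\alpha,g)$ in (3.5) satisfies $\alpha\le2^{-i}$ and $Pg\le2^{i+1}\mu^*$ for some integer $i\ge0$. The left side of (3.5) is thus at most
$$c\sum_{i\ge0}2^{-i}\bigl(\sqrt{2^{i+1}\kappa\mu^*}+\kappa\bigr)\le c\bigl(\sqrt{\kappa\mu^*}+\kappa\bigr).$$
So (3.5) holds when $\mu^*$ is a large absolute multiple of $\kappa$. Since $P_n\mathcal L_{\hat\lambda}\le0$, Theorem 3.2 shows that, with probability at least $1-4e^{-x}$,
$$\mathcal E(\hat f_\Lambda)\le c\max(\kappa,x/n).\tag{3.6}$$

Write $\psi=\psi_n(\Lambda)$. If $\psi=0$, then $\Lambda$ is a single point and there is nothing to prove. Otherwise take $\gamma=\sqrt{2\psi}$. By (1.2), $d(\gamma)\le n\psi$. Hence
$$\kappa\le\psi+\sqrt{2\psi}\sqrt{\psi+\frac{\log(2M)}n}\ \ \text{for the cube},\qquad\kappa\le c\tau\Bigl(\psi+\frac1n\Bigr)\ \ \text{for any }B.\tag{3.7}$$
The first bound and (3.6) prove the deviation inequality in Theorem A(i). The bound in expectation follows by integrating in $x$.

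### 3.3. The lower bound

This is Assouad's argument [22], and it applies to any $B$. Assume $\psi>0$. Choose $\gamma$ and $k=d(\gamma)\ge1$ such that $\min(\gamma^2,k/n)\ge\psi/2$. Let $U$ have rows $u_1,\dots,u_k\in B$, with $a+[0,\gamma]^k\subset U\Lambda$.

Take $X$ uniform on $\{1,\dots,k\}$ and $F(i)=u_i/2$. Put $\delta=\frac12\min(\gamma,\sqrt{k/n})$, so that $\delta^2\ge\psi/8$. For $\omega\in\{0,1\}^k$, the function $\eta_\omega(i)=a_i/2+\delta\omega_i$ equals $f_\lambda$ for some $\lambda\in\Lambda$. In particular, $|\eta_\omega|\le1/2$. Let $Y\in\{-1,1\}$ have conditional mean $\eta_\omega(X)$.

The Kullback divergence between two random signs with means $p$ and $q$ is at most
$$(p-q)^2/(1-q^2).\tag{3.8}$$
If $\omega$ and $\omega'$ differ in one coordinate, the divergence between the two laws of the sample is thus at most $4n\delta^2/(3k)\le1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$.

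Given $\bar f$, choose $\bar\omega_i\in\{0,1\}$ so that $a_i/2+\delta\bar\omega_i$ is nearest to $\bar f(i)$. Let $H$ be the Hamming distance between $\bar\omega$ and $\omega$. When $\omega$ is uniform, each coordinate is wrong with probability at least $1/4$. Hence $\mathbb EH\ge k/4$ for some $\omega$. As $H\le k$, we have $H\ge k/8$ with probability at least $1/8$. On this event,
$$\mathcal E(\bar f)=\frac1k\sum_{i=1}^k(\bar f(i)-\eta_\omega(i))^2\ge\frac{\delta^2H}{4k}\ge\frac\psi{256}.$$
This proves Theorem A(ii). Taking expectations instead gives, for any $B$,
$$\mathsf W_n(\Lambda)\ge\psi_n(\Lambda)/128.\tag{3.9}$$

## 4. Proofs of Theorems B and C

### 4.1. Proof of Theorem B

If $D\ge\sqrt{x/n}$, the upper bound follows from Theorem A(i), because $\log(2M)\le x$.

Suppose that $D<\sqrt{x/n}$. We have $\mathcal E(\hat f_\Lambda)\le\sup_{\lambda\in\Lambda}(P-P_n)\mathcal L_\lambda$. Since $\Lambda-\lambda^*\subset DB_1^M$, symmetrization and contraction bound the expectation of this supremum by $cD\sqrt{\log(2M)/n}$. Also $|\mathcal L_\lambda|\le4D$. By the bounded differences inequality, the supremum is at most $cD\sqrt{x/n}$ with probability at least $1-e^{-x}$.

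For the lower bound, Theorem A(ii) covers the case $\psi_n(\Lambda,x)=\psi_n(\Lambda)$. In the other case, choose $z\in[-1,1]^M$ such that the interval $\langle z,\Lambda\rangle$ has length $D$. Let $\mathcal X$ be a single point and $F=z/2$. The values $f_\lambda$ then fill an interval $[m-D/4,m+D/4]\subset[-1/2,1/2]$.

Let $Y$ be a random sign with mean $m+h$ or $m-h$, where $h=\frac14\sqrt{x/n}\le\frac14$. By (3.8), the divergence between the two laws of the sample is at most $x$. Any test between them therefore has an error probability of at least $e^{-x}/4$ under one of the two [22, Theorem 2.2]. Apply this to the test comparing $\bar f$ with $m$. When it errs, $|\bar f-\mathbb EY|\ge h$, and so
$$\mathcal E(\bar f)\ge h^2-(h-D/4)_+^2\ge h\min(h,D/4)=\frac1{16}\min\Bigl(\frac xn,D\sqrt{\frac xn}\Bigr).$$
This completes the proof. ∎

### 4.2. Proof of Theorem C

By (3.6) and (3.7), $\mathsf E_n(\Lambda)\le c\tau(\psi_n(\Lambda)+1/n)$. Together with (3.9), this gives the upper bound.

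For the lower bound, fix $a>0$. For $n\ge a^2$, let $\Lambda_n=\delta B^\circ$ with $\delta=a/\sqrt n$. We prove that
$$\liminf_{n\to\infty}\ n\,\mathsf E_n(\Lambda_n)\ge a\tau/2-a^2.\tag{4.1}$$
The argument uses randomly chosen labels, as in [11, Theorem 13].

Let $\nu$ be a finitely supported probability measure on $B$, and let $G_\nu$ be the centred Gaussian vector with covariance $\int zz^\top d\nu(z)$. Giving mass proportional to $\|z_i\|^2$ to the points $z_i/\|z_i\|$ shows that $\sup_\nu\mathbb E\|G_\nu\|=\tau$.

Draw independently $Z_1,\dots,Z_{4n}$ from $\nu$ and uniform signs $\epsilon_1,\dots,\epsilon_{4n}$, and write $S_m=\sum_{i\le m}\epsilon_iZ_i$. Consider the regression problem in which $X$ is uniform on $\{1,\dots,4n\}$, $F(i)=Z_i$ and $Y=\epsilon_X$. For $\lambda\in\Lambda_n$,
$$0\le R(f_\lambda)-1+\frac{\langle\lambda,S_{4n}\rangle}{2n}\le\delta^2.$$

Let $I$ be the set of points seen in the sample. It is independent of the pairs $(Z_i,\epsilon_i)$ and has at most $n$ elements. Given the dictionary and the data, the signs outside $I$ are centred. Therefore
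$$\mathbb E\langle\hat\lambda,S_{4n}\rangle\le\delta\,\mathbb E\Bigl\|\sum_{i\in I}\epsilon_iZ_i\Bigr\|\le\delta\,\mathbb E\|S_n\|.$$
On the other hand, the maximum of $\langle\lambda,S_{4n}\rangle$ over $\Lambda_n$ is $\delta\|S_{4n}\|$. Averaging over the choice of the problem, we find
$$\mathsf E_n(\Lambda_n)\ge\frac\delta{2n}\bigl(\mathbb E\|S_{4n}\|-\mathbb E\|S_n\|\bigr)-\delta^2.$$
The vectors $S_n/\sqrt n$ have bounded second moments, so the central limit theorem gives $\mathbb E\|S_n\|/\sqrt n\to\mathbb E\|G_\nu\|$. Taking the supremum over $\nu$ proves (4.1).

The zero predictor shows that $\mathsf W_n(\Lambda_n)\le a^2/n$. With $a=1/5$, and since $\tau\ge\sqrt{2/\pi}$, the supremum in Theorem C is at least
$$\frac{\tau/10-1/25}{1+1/25}\ge\frac\tau{25}.$$
This completes the proof. ∎

The same sets show that the middle term in Theorem A(i) is needed. For the cube, $\tau$ is of order $\sqrt{\log(2M)}$, and $\psi_n(\Lambda_n)\le4a^2/n$. If $1\ll a\ll\tau$, then for large $n$ the excess risk in (4.1) is at least of order $a\sqrt{\log(2M)}/n$. This is much larger than $\psi_n(\Lambda_n)+1/n$.

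**Remark 4.1.** For $B=[-1,1]^M$, the proof of Proposition 3.1 uses the $z_i$ only through the condition $n^{-1}\sum_iz_{ij}^2\le1$ for all $j$. By homogeneity, it also applies to every compact convex $\Lambda\subset\mathbb R^M$. This yields a fixed design version of Theorem A for all such sets and all noise levels.

Let $Y_i=\eta_i+\sigma g_i$, with $\eta\in\mathbb R^n$ arbitrary, and assume that every $f_j$ has empirical norm $\|f_j\|_n\le1$. Put
$$\psi=\sup_{\gamma>0}\min\Bigl(\gamma^2,\ \sigma^2\frac{\min(d(\gamma),n)}n\Bigr),\qquad r^2=\psi+\sigma^2\frac{\log(2M)}n.$$
Then
$$\mathbb E\|\hat f_\Lambda-\eta\|_n^2\le\min_{\lambda\in\Lambda}\|f_\lambda-\eta\|_n^2+cr^2.$$

Indeed, by convexity the excess error is at most $\sup_{\lambda\in\Delta}(2\sigma n^{-1/2}\langle G,\lambda\rangle-|\lambda|_n^2)$. The expectation of this supremum is at most $\sigma^2$, which settles the case $\psi=\sigma^2$.

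Now let $0<\psi<\sigma^2$, so that $d(\sqrt{2\psi})\le n\psi/\sigma^2$. Put $Z=2\sigma n^{-1/2}\sup_{\lambda\in A}\langle G,\lambda\rangle$, with $A$ as in Proposition 3.1. Since $\Delta$ is star-shaped, the supremum above is at most $Z+Z^2/(4r^2)$. Proposition 3.1 gives $\mathbb EZ\le cr^2$, and the Gaussian Poincaré inequality gives $\operatorname{Var}Z\le4\sigma^2r^2/n$. The bound follows.

Conversely, take $k=\min(d(\gamma),n)$ rows that realize a cube, repeat each of them $\lfloor n/k\rfloor$ times, and fill the design with zero rows. The argument of Section 3.3, with side $\min(\gamma,\sigma\sqrt{k/n})$ and $\gamma$ nearly attaining the supremum, shows that no procedure has a rate better than $\psi$ for this dictionary.
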